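# The Critical Preselection Size of gOMP Assisted mOLS on Correlated Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—The m²OLS algorithm preselects the $N$ columns most correlated with the residual and applies the least squares selection rule to these alone. It is meant to keep the performance of mOLS on correlated dictionaries while using a small $N$. We ask how small $N$ can be. For the $m\times n$ hybrid dictionaries on which the algorithm has been tested, and $K$-sparse Gaussian signals with $K\to\infty$ and $K\ln n\ll m\le n$, we prove that there is a sharp threshold at $N^*=\gamma n\sqrt{K/m}$, where $\gamma\approx0.196$ is explicit. Above it, recovery is exact after $(1+o(1))K$ selections. Below it, a positive fraction of the support is still missing after any fixed multiple of $K$ selections. We also show that rescaling the correlations once, after the first iteration, removes the threshold.

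**Index Terms**—Compressive sensing, gOMP, mOLS, preselection, hybrid dictionary, phase transition

## I. INTRODUCTION

A basic task in compressive sensing is to find a $K$-sparse vector $x\in\mathbb R^n$ from
$$y=\Phi x,$$
where $\Phi\in\mathbb R^{m\times n}$ has unit columns $\phi_j$. Greedy algorithms build up the support a few indices at a time. When the columns are nearly orthogonal, the common selection rules behave alike. When they are strongly correlated, the choice of rule matters.

### A. Greedy approaches

At each iteration gOMP [3] selects the $L$ columns most correlated with the residual, while mOLS [4] selects the $L$ columns that individually reduce the residual most. Mukhopadhyay, Satpathi and Chakraborty [1], [2] introduced m²OLS, in which the first rule preselects $N$ columns and the second chooses $L$ of them. Thus $N=L$ gives gOMP and $N=n$ gives mOLS.

Their motivation is the advantage of OLS over OMP on correlated dictionaries observed by Soussen et al. [5]. The experiments in [2] use the following form of the *hybrid dictionary* of [5]:
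$$\phi_j=\frac{A_j}{\|A_j\|},\qquad A_j=\xi_j+\tau U_j\mathbf 1. \tag{1}$$
Here $\xi_j\sim\mathcal N(0,\mathrm{Id}/m)$ and $U_j\sim\mathcal U[0,1]$ are independent, and $\mathbf 1$ is the all-ones vector. With $m=500$, $n=800$, $\tau=8$, Gaussian coefficients and $N$ between 60 and 80, m²OLS was found to match mOLS.

Existing guarantees do not say how to choose $N$ here. The restricted isometry conditions of [1], [2], and the optimal one for OLS [6], fail for (1) because $\delta_2\to1$. The probabilistic guarantees for OMP and OLS in [7]–[9] concern matrices with independent entries. The closest study of hybrid dictionaries is [10], which gives experiments and analytical arguments in favour of OLS but does not treat preselection. We know of no earlier bound, in either direction, on the preselection size needed for (1).

### B. Contributions of this paper

Let $x$ have a fixed support $T$ of size $K$, with i.i.d. $\mathcal N(0,1)$ entries on $T$, independent of $\Phi$. We fix $\tau>0$ and $L\ge1$, and let
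$$K\to\infty,\qquad \frac{m}{K\ln n}\to\infty,\qquad m\le n. \tag{2}$$
For independent $X\sim\mathcal N(0,1)$ and $U\sim\mathcal U[0,1]$, define
$$E(s)=\mathbb E\Big[\frac{X^2}{U^2}\,1\{|X|\le sU^2\}\Big],\quad \nu_*=\sup_{s>0}\frac{\sqrt{E(s)}}{s},\quad N_0=n\sqrt{\frac{2K}{\pi m}},\quad N^*=\nu_*N_0. \tag{3}$$
Termwise integration gives
$$E(s)=\sqrt{\frac2\pi}\sum_{k\ge0}\frac{(-1/2)^k s^{2k+3}}{k!\,(2k+3)(4k+5)}.$$
Numerically, the supremum is attained near $s=2.05$, and $N^*\approx0.196\,n\sqrt{K/m}$.

- We show that m²OLS recovers $x$ if $N$ exceeds $N^*$ by a fixed factor (Theorem 4.1), and fails if $N$ is below $N^*$ by a fixed factor (Theorem 5.1). The threshold does not depend on $\tau$ or $L$.
- Halving the preselected set therefore requires four times as many measurements. Since $N^*/K\to\infty$, gOMP fails throughout (2), as does m²OLS with any $N=O(K)$.
- We propose a refinement, with one extra computation of $O(Lmn)$ operations, that succeeds for every $N\ge L$ (Theorem 4.2).

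The scale $n\sqrt{K/m}$ has a simple origin. Once the common direction is projected out, column $j$ has length roughly proportional to $1/U_j$. The correlations of the wrong columns then have a Cauchy-type tail, and they crowd the preselected set. The proof must also control the wrong selections that occur, and the part of the common direction that is left in the residual.

## II. PRELIMINARIES

### A. Notation

All assertions hold with probability tending to one under (2). The terms $o(\cdot)$ are uniform over indices, index sets and iterations. Positive constants $c,C$ may depend on the fixed parameters unless they are called absolute. The norm $\|\cdot\|$ is Euclidean, and $P_I^\perp$ projects onto the orthogonal complement of the columns indexed by $I$. Indices in $T$ are *true* and the others are *wrong*. We fix a constant $\Lambda>1$, which will limit the number of selections.

Put $u=\mathbf 1/\sqrt m$ and $\Theta=\tau\sqrt m$. Changing the signs of $A_j$ and $x_j$ together, we may assume $\langle A_j,u\rangle\ge0$. Let $A_j^\perp$ be the part of $A_j$ orthogonal to $u$, and define:

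- $g_j=A_j^\perp/\|A_j^\perp\|$ and $t_j=\langle A_j,u\rangle/(\Theta\|A_j^\perp\|)$;
- $d_j=(t_j^2+\Theta^{-2})^{1/2}$, $\kappa_j=t_j/d_j$ and $a_j=x_j/d_j$;
- $\psi_j=g_j+\Theta t_ju$, so that $\phi_j=\psi_j/(\Theta d_j)$.

Scaling $y$ does not affect the selections, so in the analysis we multiply it by $\Theta$ and take $y=\sum_{j\in T}a_j\psi_j$.

The variables $g_j,t_j,x_j$ are independent, and $g_j$ is uniform on the unit sphere of $u^\perp$. The density of $t_j$ at $t\ge0$ is $\mathbb E[Z\,1\{|Zt-Z'|\le1\}]$, where $Z=\|A_j^\perp\|$ and $Z'\sim\mathcal N(0,1/(m\Theta^2))$ are independent. This density is at most 1, and it tends to 1 uniformly on compact subsets of $[0,1)$. Also $\max_jt_j\le2$.

For a set $I$ of selected indices we write
$$R=T\setminus I,\quad r=P_I^\perp y,\quad \rho=\frac{\|r\|}{\sqrt K},\quad M=\sum_{i\in I}t_i^2,\quad w=\sum_{j\in R}t_ja_j,\quad \beta=\Theta\langle u,r\rangle .$$
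The value of $w$ at $I=\emptyset$ is $w^0$. We call $\beta$ the *offset*, because
$$b_i:=\langle\psi_i,r\rangle=\langle g_i,r\rangle+t_i\beta. \tag{4}$$

### B. Lemmas

The singular values of a $p\times s$ standard Gaussian matrix, $s\le p$, lie within $\sqrt s+z$ of $\sqrt p$ with probability at least $1-2e^{-z^2/2}$ [11]. By a union bound and normalization of the columns, $G=[g_1,\dots,g_n]$ has restricted isometry constant of order $\lceil(\Lambda+2)K\rceil$ at most
$$\delta:=C\sqrt{K\ln n/m}=o(1).$$
The next three lemmas are proved in Appendix A.

**Lemma 2.1 (the signal).** With all sums and counts taken over $j\in T$:

(a) $\|x\|_1\le K$, $\|x\|^2\le2K$, $\max|x_j|\le\ln K$, $|w^0|\le K^{3/5}$, and $K^{-3}\le\min a_j^2\le\|a\|^2\le K^3$.

(b) For each fixed $\eta>0$ there is $\chi\in(0,1)$ such that all but $\eta K$ true indices satisfy $\chi\le t_j\le1$ and $\chi\le|x_j|\le1/\chi$. We call these indices *$\eta$-typical*.

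(c) For all $\theta\in[K^{-1/2},1/40]$ and both signs,
$$\#\{t_j\le\theta\}\le2\theta K,\qquad \#\{\theta\le t_j\le20\theta,\ \pm x_j\ge1\}\ge2\theta K,$$
$$\sum_{t_j>\theta}a_j^2\le\frac{2K}{\theta},\qquad \sum_{t_j^2\le\theta^2|x_j|}|x_j|\le2\theta K.$$

(d) Uniformly in $s>0$, $\ \sum_{|a_j|\le sd_j}a_j^2\le(\nu_*^2+o(1))s^2K$.

**Lemma 2.2 (the residual).** For every $I$ with $|I|\le\Lambda K$,
$$\|a_R\|\le2\|r\|,\qquad \|G_R^tr-a_R\|\le2\delta\|r\|. \tag{5}$$
If also $M\ge1/2$, then
$$|\beta|\sqrt M\le2\|r\|,\qquad \beta=w/M+o(\|r\|/\sqrt M), \tag{6}$$
$$\|r\|^2=(1+o(1))\big(\|a_R\|^2+w^2/M\big), \tag{7}$$
$$\|P_I^\perp\psi_i\|^2=(1+o(1))(1+t_i^2/M)\quad(i\notin I). \tag{8}$$

**Lemma 2.3 (the number of competitors).** Fix $\lambda>0$. For every $I$ with $|I|\le\Lambda K$, $M\ge1/2$ and $r\ne0$,
$$\#\{i\notin I:\ |\langle g_i,r\rangle|>\lambda\rho d_i\}=(1+o(1))N_0/\lambda .$$

## III. THE ALGORITHM AND A PROPOSED REFINEMENT

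| TABLE I: m²OLS and rescaled m²OLS |
|---|
| **Input:** $y$, $\Phi$, $K$, integers $N\ge L$, and $\Lambda>1$ |
| **Initialize:** $k=0$, $T^0=\emptyset$, $r^0=y$, all weights $W_i=1$ |
| **While** $r^k\ne0$ and $k<\Lambda K/L$ |
| *Preselect:* $S^{k+1}$ holds the $N$ indices $i\notin T^k$ with largest $\lvert\langle\phi_i,r^k\rangle\rvert/W_i$ (all of them, if fewer remain) |
| *Identify:* $h^{k+1}$ holds the $L$ indices $i\in S^{k+1}$ with largest $\lvert\langle\phi_i,r^k\rangle\rvert/\lVert P_{T^k}^\perp\phi_i\rVert$ |
| *Augment and update:* $T^{k+1}=T^k\cup h^{k+1}$, $r^{k+1}=P_{T^{k+1}}^\perp y$, $k=k+1$ |
| *Rescaled version only:* if $k=1$, set $W_i=\lVert P_{T^1}^\perp\phi_i\rVert$ for $i\notin T^1$ |
| **End While** |
| **Output:** the least squares solution on $T^k$, cut to its $K$ entries of largest magnitude |

The identification rule is the standard equivalent form of residual minimization [1, Lemma 4.1]. For $L\ge2$, the choice $\Lambda=L$ gives the $K$ iterations of [1]. For $L=1$ we allow an arbitrarily small fixed fraction of extra iterations. The idea of rescaling columns to counter latent factors appears in the work of Kelner et al. [12] on the Lasso, where the scaling is found by a different, iterative procedure.

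At iteration $k+1$ we use the notation of Section II with $I=T^k$. Up to a common factor, the scores for preselection, rescaled preselection and identification are
$$p_i=\frac{|b_i|}{d_i},\qquad \tilde p_i=\frac{|b_i|}{\|P_{T^1}^\perp\psi_i\|},\qquad q_i=\frac{|b_i|}{\|P_I^\perp\psi_i\|}. \tag{9}$$
Say that $i$ *dominates* $j$ if it has a strictly larger score in both stages. If $j$ is selected, then every index dominating $j$ is selected in the same iteration.

By (4), $p_i$ is within $|\beta|$ of $|\langle g_i,r\rangle|/d_i$. For fixed $\lambda,\nu>0$ and $M\ge1/2$, Lemma 2.3 therefore gives two facts about m²OLS.

**(P1)** If $N\ge\nu N_0$ and $\lambda\nu>1$, every $j\notin I$ with $p_j>\lambda\rho+|\beta|$ is preselected.

**(P2)** If $N\le\nu N_0$ and $\lambda\nu<1$, every preselected $j$ has $p_j>\lambda\rho-|\beta|$.

We also need to know that the algorithm rarely selects an index because of a chance correlation.

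**Lemma 3.1.** There is a sequence $\alpha\to0$ with the following property. Call $i\notin I$ *accurate* at an iteration if $|\langle g_i,r\rangle-a_i|\le\alpha\rho$, where $a_i=0$ for wrong $i$. Then, for either algorithm and every $N$:

(a) at each iteration at most $\alpha K$ members of $R$ are inaccurate;

(b) over the whole run at most $\alpha K$ indices are inaccurate at the iteration that selects them.

*Proof:* See Appendix A. ∎

## IV. SIGNAL RECOVERY USING m²OLS ABOVE THE THRESHOLD

### 1) The first iteration

**Lemma 4.1.** For either algorithm and every $N$, $M\ge1/2$ after the first iteration.

*Proof:* This iteration selects the $L$ largest $p_i$, and $\beta=\Theta^2w^0$. Given $t$, the variable $w^0=\sum_T\kappa_jx_j$ is centred Gaussian with variance $(1+o(1))K$.

For any $\eta>0$ we have $\mathbb P(\min_Tt_j<\eta/K)\le\eta$ and $\mathbb E[a_j^2;\,t_j\ge\eta/K]\le K/\eta$. So $\|a\|/K$ is bounded in probability. Conditioning on all columns but $g_i$ and taking a union bound over $i$ gives
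$$\max_i|\langle g_i,y\rangle-a_i|\le C\|a\|\sqrt{\ln n/m}=o(|w^0|).$$
Since $\max|x_i|=o(|w^0|)$ and $d_i\le3$, it follows that $|\langle g_i,y\rangle|/d_i=o(|w^0|)/d_i^2$. Using $1-\kappa_i^2=(\Theta d_i)^{-2}$, we obtain
$$\frac{p_i}{|w^0|}=\Theta^2\kappa_i+\frac{o(1)}{d_i^2}=\Theta^2-\frac{1+o(1)}{(1+\kappa_i)d_i^2}.$$
At least $L$ indices have $t_i\ge0.9$. Hence every selected index has $t_i^2\ge0.81-o(1)$. ∎

From now on Lemma 2.2 applies in full. In particular, (8) gives
$$|b_i|/4\le q_i\le2|b_i|,\qquad |b_i|/4\le\tilde p_i\le2|b_i|. \tag{10}$$

### 2) The early iterations

Put $\theta=(M/K)^{1/3}\ge(2K)^{-1/3}$, and suppose $\theta\le1/40$. At most $M/\theta^2=\theta K$ selected indices have $t_j\ge\theta$. Also $|x_j|\le|x_j|1\{t_j^2\le\theta^2|x_j|\}+t_j^2/\theta^2$. Lemma 2.1 therefore gives, for every $N$,
$$|T\cap I|\le3\theta K,\qquad |w|\le|w^0|+3\theta K\le4\theta K. \tag{11}$$
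In particular, $|T\cap I|\ge\epsilon K$ implies $M\ge cK$ for some $c=c(\epsilon)>0$.

**Lemma 4.2.** Suppose that $N\ge\nu N_0$ for a fixed $\nu>0$, or that the rescaled algorithm is used. For every sufficiently small fixed $\epsilon>0$, at most $C_0\epsilon K$ iterations start with $M\le\epsilon^3K$, where $C_0$ is absolute.

*Proof:* Consider such an iteration after the first. Then $\theta\le\epsilon$, and $|\beta|\le2\rho\theta^{-3/2}$ by (6). We claim that some $j\in R$ satisfies, with an absolute $c$,
$$|b_j|\ge c\rho\theta^{-1/2},\qquad p_j\ge|\beta|+c\rho\theta^{-3/2}. \tag{12}$$

*When $\rho^2\le200/\theta$.* By Lemma 2.1(c), at least $\theta K$ indices $j\in R$ have $\theta\le t_j\le20\theta$, $|x_j|\ge1$ and $x_j\beta\ge0$. By (5), one of them has $|\langle g_j,r\rangle-a_j|=o(1/\theta)$. Since $d_j\le21\theta$, it satisfies $|b_j|\ge1/(2d_j)+t_j|\beta|$.

Here $|\beta|\le30\theta^{-2}=o(\Theta^2)$, so $(1-\kappa_j)|\beta|=o(d_j^{-2})$. Thus $p_j\ge|\beta|+1/(3d_j^2)$, and (12) follows.

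*When $\rho^2>200/\theta$.* Let $H=\{j\in R:t_j\le\theta/20\}$. Lemma 2.1(c) and (11) give
$$|H|\le\theta K/10,\qquad \|a_{R\setminus H}\|^2+w^2/M\le56K/\theta.$$
By (7) and (5), $\|G_H^tr\|^2\ge\|r\|^2/2$. So some $j\in H$ has $|\langle g_j,r\rangle|\ge2\rho\theta^{-1/2}$. As $t_j|\beta|\le\rho\theta^{-1/2}/10$ and $d_j\le\theta/10$, we get $|b_j|\ge\rho\theta^{-1/2}$ and $p_j\ge10\rho\theta^{-3/2}$. This proves (12).

For small $\epsilon$, (P1) shows that m²OLS preselects $j$. By (10), the rescaled algorithm preselects an index $j'$ with $|b_{j'}|\ge|b_j|/8$. In both cases (10) shows that the selected index $i$ with largest $q_i$ has $|b_i|\ge|b_j|/64$.

By (11), this $i$ is true in at most $3\epsilon K+1$ of the iterations considered. It is inaccurate in at most $\alpha K$ of them. In the others $|\langle g_i,r\rangle|\le\alpha\rho$, so (4) and (12) force $t_i\ge c'\theta$. Then $\theta^3$ grows by at least $c'^2\theta^2/K$, and $\theta$ grows by at least $c''/K$, with $c',c''$ absolute. This can happen at most $\epsilon K/c''+1$ times. ∎

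### 3) The offset vanishes

A nonzero offset favours coefficients of one sign. If it persisted, it could move the threshold. The next lemma, proved in Appendix A, says that the two signs stay in balance.

**Lemma 4.3.** For either algorithm and every $N$, $w=o(K)$ uniformly over the run.

Fix $\eta>0$. If $|R|\ge\eta K$, then $\rho$ is bounded below by Lemma 2.1(b) and (5). Otherwise $|w|\le2\sqrt{|R|}\,\|a_R\|\le4\sqrt\eta K\rho$. Since $\eta$ is arbitrary, Lemma 4.3 gives $w=o(K\rho)$. By (6), for every fixed $c>0$,
$$\beta=o(\rho)\quad\text{at all iterations with }M\ge cK. \tag{13}$$

### 4) Success at the later iterations

Let $N\ge\nu N_0$ with $\nu>\nu_*$. Choose constants with
$$1/\nu<\lambda<\lambda'<1/\nu_*,\qquad 4c_1=1-(\lambda'\nu_*)^2,\qquad 0<\eta\le\tfrac12,\qquad(1-\eta)\lambda'>\lambda.$$
At an iteration with $M>\epsilon^3K$, let $J$ consist of those $j\in R$ for which
$$|a_j|>\lambda'\rho d_j,\qquad a_j^2\ge c_1\rho^2,\qquad |\langle g_j,r\rangle-a_j|\le\eta|a_j|.$$
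The sums of $a_j^2$ over the indices violating these three conditions are at most, respectively,
$$(1-4c_1+o(1))\|r\|^2,\qquad c_1\|r\|^2,\qquad o(\|r\|^2).$$
The first bound is Lemma 2.1(d) with $s=\lambda'\rho$, and the last follows from (5). Since $w=o(K\rho)$, (7) gives $\|a_R\|^2=(1+o(1))\|r\|^2$. Together with (13), this yields
$$\|a_J\|^2\ge2c_1\|a_R\|^2,\qquad |b_j|\ge\sqrt{c_1}\,\rho/3,\qquad p_j>\lambda\rho+|\beta|\quad(j\in J). \tag{14}$$
We arrive at the following theorem.

**Theorem 4.1.** Assume (1), (2) and $\liminf N/N^*>1$, and fix $\Lambda>1$. With probability tending to one, m²OLS selects only $o(K)$ wrong indices, stops after $(1+o(1))K/L$ iterations, and outputs $x$.

*Proof:* Fix a small $\epsilon$. By Lemma 4.2, the iterations with $M\le\epsilon^3K$ select at most $LC_0\epsilon K$ indices. At most $\alpha K$ selections are inaccurate.

Suppose a later iteration selects an accurate wrong index $i$. Then $b_i=o(\rho)$ by (13). By (14), (P1) and (10), every member of $J$ is preselected and has a larger identification score than $i$. So all of $J$ is selected, and $\|a_R\|^2$ is multiplied by at most $1-2c_1$. By Lemma 2.1(a), there are only $O(\ln K)$ such iterations.

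The number of wrong selections is thus at most $LC_0\epsilon K+o(K)$. As $\epsilon$ is arbitrary, it is $o(K)$. The limit of $\Lambda K$ selections is never reached, so the run ends with $r=0$, and $T\subset I$ by (5). The columns of $G_I$ are linearly independent, hence so are those of $\Phi_I$. The least squares solution is therefore $x$. ∎

**Theorem 4.2.** Under (1) and (2), the conclusions of Theorem 4.1 hold for rescaled m²OLS with any $N\ge L$.

*Proof:* Choose any $0<\lambda<\lambda'<1/\nu_*$ and define $c_1$, $\eta$ and $J$ as above. The derivation of (14) does not use $N$. By (10), every member of $J$ dominates every accurate wrong index. The preceding proof now applies without (P1). ∎

## V. FAILURE OF m²OLS BELOW THE THRESHOLD

**Theorem 5.1.** Assume (1), (2) and $\limsup N/N^*<1$. There is $c>0$ such that, for every fixed $\Lambda>1$, with probability tending to one m²OLS leaves at least $cK$ true indices unselected. Moreover its output satisfies $\|\hat x-x\|\ge c\|x\|$.

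### A. Proof of Theorem 5.1

Let $N\le\nu N_0$ with $0<\nu<\nu_*$. By (3) we can choose $s>0$ and $\lambda<1/\nu$ with $\lambda\sqrt{E(s)}>s$. For a small fixed $\eta>0$ put
$$T_*=\{j\in T:\ t_j\ge\eta,\ |x_j|\le st_j^2\}.$$
We take $\eta$ so small that $\lambda^2(E(s)-6s^2\eta)>s^2$ and $|T_*|\ge2\eta K$. The law of large numbers gives $\|a_{T_*}\|^2\ge(E(s)-s^2\eta-o(1))K$. Each $j\in T_*$ has $a_j^2\le4s^2$.

Consider an iteration with $\eta K/2\le|T_*\cap I|\le\eta K$. By (7), $\rho^2\ge E(s)-6s^2\eta$. Hence $s\le(1-c_2)\lambda\rho$ for a constant $c_2>0$. By (11) and (13), $\beta=o(\rho)$. Every accurate $j\in T_*\setminus I$ therefore has
$$p_j\le\frac{|x_j|}{d_j^2}+\frac{\alpha\rho}{\eta}+|\beta|\le s+o(\rho)<\lambda\rho-|\beta|.$$
By (P2), such a $j$ is not preselected.

So once $|T_*\cap I|$ reaches $\eta K/2$, it grows only through inaccurate selections for as long as it is at most $\eta K$. By Lemma 3.1(b), it never exceeds $\eta K/2+L+\alpha K<\eta K$. At least $\eta K$ true indices are missed. The output vanishes on them, and Lemma 2.1(a), (b) gives the error bound. ∎

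## VI. CONCLUSION AND FUTURE WORK

On the hybrid dictionary, m²OLS keeps the recovery ability of mOLS when the preselected fraction $N/n$ exceeds about $0.196\sqrt{K/m}$, and loses it below that level. The obstruction is the unequal length of the projected columns. One estimate of those lengths, taken after the first iteration, removes it.

The threshold also limits the savings from preselection. In the operation count of [2, Sec. V], iteration $k+1$ is cheaper than that of mOLS roughly while $k<(n-L)/(N+L)$. For $N\ge N^*$ this covers at most about $5.1\sqrt{m/K}$ iterations, a vanishing fraction of the run when $K\gg m^{1/3}$. For the dimensions used in [2] the formula reads $N^*\approx7\sqrt K$, although our theorems make no claim at such finite sizes.

We have not treated measurement noise or several common components. Nor have we treated $m$ equal to a fixed multiple of $K\ln n$, where chance correlations can also mislead the identification step.

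## APPENDIX A: PROOF OF LEMMAS

### A. Lemma 2.1

Parts (a) and (b) follow from the law of large numbers, Gaussian tail bounds, and the bounded densities of $x_j$ and $t_j$. In particular, $\min_T|x_j|$ and $\min_Tt_j$ exceed $K^{-5/4}$, and $\mathbb E[a_j^2;\,t_j\ge K^{-5/4}]\le K^{5/4}$.

In (c), the second count has mean at least $2.9\theta K$. Each of the other three quantities has mean at most half its stated bound. In all four cases, the variance divided by the square of the bound is $O(1/(\theta K))$. Apply Chebyshev's inequality on a geometric grid of ratio $1.01$, using the intervals $[1.01\theta,20\theta]$ for the second count. The failure probabilities sum to $O(K^{-1/2})$, and monotonicity covers the points between the grid values.

In (d), the sum divided by $K$ is monotone in $s$ and converges in probability to the continuous function $E(s)$. The convergence is therefore uniform on compact subsets of $(0,\infty)$. Each term is at most $s^2d_j^2\le9s^2$, so the indices that are not $\eta$-typical contribute at most $9\eta s^2K$. The typical ones contribute nothing if $s<\chi/9$, and at most $\chi^{-4}K$ for any $s$. Taking $\eta$ small settles the small and large values of $s$. ∎

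### B. Lemma 2.2

Write $r=\sum_ie_i\psi_i$, where $e$ is supported on $T\cup I$ and $e_R=a_R$. Then
$$r=Ge+(\beta/\Theta)u,\qquad \langle t,e\rangle=\beta/\Theta^2.$$
The restricted isometry property gives $\|e\|\le2\|r\|$ and $\|G_{T\cup I}^tr-e_{T\cup I}\|\le\delta\|e\|$. This proves (5).

Since $b_i=0$ on $I$, we have $G_I^tr=-\beta t_I$. Hence $|\beta|\sqrt M\le2\|r\|$ and $\|e_I+\beta t_I\|\le2\delta\|r\|$. Substituting into $w+\langle t_I,e_I\rangle=\beta/\Theta^2$ gives
$$|w-\beta(M+\Theta^{-2})|\le2\delta\sqrt M\,\|r\|.$$
For $M\ge1/2$ this proves (6), and also $\|e_I\|=|w|/\sqrt M+o(\|r\|)$. Moreover $\beta/\Theta=o(\|r\|)$, so $\|r\|^2=(1+o(1))\|e\|^2$, which is (7). The same computation with $\psi_i$ in place of $y$ gives (8). ∎

### C. Lemma 2.3

Fix $I$ and condition on $x$ and the columns in $T\cup I$. Let $v$ be the unit vector along the part of $r$ orthogonal to $u$. For $i\notin T\cup I$ put $Z_i=\sqrt K|\langle g_i,v\rangle|/\lambda$. Then
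$$\mathbb EZ_i=(1+o(1))\frac{N_0}{\lambda n},\qquad \mathbb EZ_i^2=O(K/m).$$
From $t_i\le d_i\le t_i+1/\Theta$ and the density of $t_i$,
$$(1-o(1))\,\mathbb E\min(Z_i,\tfrac12)-1/\Theta\le\mathbb P(d_i<Z_i)\le\mathbb EZ_i.$$
Both $\mathbb EZ_i^2$ and $1/\Theta$ are $o(\sqrt{K/m})$. So the number of such $i$ with $d_i<Z_i$ is binomial with mean $(1+o(1))N_0/\lambda$.

A fixed relative deviation from the mean has probability at most $2e^{-cN_0}$. There are $\exp(O(K\ln(n/K)))$ sets $I$, and $N_0\ge c\sqrt{nK}\gg K\ln(n/K)$. The estimate therefore holds for all $I$ at once.

The true indices add at most $K=o(N_0)$ to the count. Finally, the part of $r$ orthogonal to $u$ has norm $(1+o(1))\|r\|$ by (6). Comparing with fixed values slightly above and below $\lambda$ completes the proof. ∎

### D. Lemma 3.1

By (5), at most $4\delta^2K/\alpha^2$ members of $R$ are inaccurate. This gives (a) if $\alpha\to0$ slowly enough.

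For (b), condition on $x$ and $t$. Fix a list $i_1,\dots,i_Q$ of distinct indices, with $Q\le\Lambda K+L$. Let $r_\ell$ be the residual of $y$ on the first $L\lfloor(\ell-1)/L\rfloor$ of them, and put
$$R_\ell=T\setminus\{i_1,\dots,i_{\ell-1}\},\qquad z_\ell=\sum_{j\in R_\ell}a_jg_j.$$
With $\Pi_\ell$ the projection onto the span of $z_\ell$, and with $0/0=0$, define
$$X_\ell=\frac{\langle g_{i_\ell}-\Pi_\ell g_{i_\ell},\,r_\ell\rangle}{\|r_\ell\|},\qquad Y_\ell=\frac{\langle g_{i_\ell},z_{\ell+1}\rangle}{\|z_{\ell+1}\|}.$$

The even moments of a coordinate $\omega$ of a uniform unit vector in dimension $D$ are at most those of $\mathcal N(0,1/D)$. So $\mathbb Ee^{m\omega^2/4}\le2$ when $D\ge m-2$.

The vectors $z_\ell,g_{i_1},\dots,g_{i_{\ell-1}}$ determine $y$, $r_\ell$ and $X_1,\dots,X_{\ell-1}$. Given them, the law of $g_{i_\ell}$ is invariant under rotations fixing $u$ and $z_\ell$. Successive conditioning gives $\mathbb E\exp(m\sum X_\ell^2/4)\le2^Q$. The same bound holds for the $Y_\ell$, because $g_{i_\ell}$ is independent of $(z_{\ell+1},Y_{\ell+1},\dots,Y_Q)$. A union bound over the $n^{O(K)}$ lists shows that, for all of them,
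$$\sum_\ell(X_\ell^2+Y_\ell^2)=O(\delta^2).$$

Now take the list produced by the algorithm. Outside $O(\delta K)$ positions, $|X_\ell|$ and $|Y_\ell|$ are at most $\sqrt{\delta/K}$. Write $i=i_\ell$, $r=r_\ell$ and $\zeta=\langle z_\ell,r\rangle/\|z_\ell\|^2$. Since $z_\ell=a_ig_i+z_{\ell+1}$,
$$\langle g_i,r\rangle-a_i=X_\ell\|r\|+\zeta\|z_{\ell+1}\|Y_\ell+(\zeta-1)a_i.$$
The restricted isometry property gives $|\zeta|\,\|z_{\ell+1}\|\le2\|r\|$. So the first two terms are $O(\sqrt\delta\,\rho)$ outside those positions.

The last term vanishes for wrong $i$. For true $i$, (5) and the restricted isometry property give $\zeta-1=O(\delta\|r\|/\|a_{R_\ell}\|)$. Fix $\eta>0$. Discard the true indices that are not $\eta$-typical, and the last $\lceil2\eta K\rceil$ true indices of the list. For the rest, $|a_i|/\|a_{R_\ell}\|=O(K^{-1/2})$, so the last term is $O(\delta\rho)$. Letting $\eta$ and $\alpha$ tend to zero slowly proves (b). ∎

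### E. Lemma 4.3

Fix $\epsilon\in(0,1)$, and call an iteration *late* if $|T\cap I|\ge\epsilon K$. Up to and including the first late iteration, Lemma 2.1(a) and the Cauchy–Schwarz inequality give $|w|\le2\sqrt\epsilon K$. We show that $|w|\le10\sqrt\epsilon K$ at all late iterations, which suffices.

**Step 1: $\rho$ is bounded at late iterations.** Suppose $|T\cap I|\ge\epsilon K/2$. Then $M\ge cK$ by (11). As $|w|\le\|x\|_1\le K$, we have $w^2/M=O(K)$ and $|\beta|\le O(1)+o(\rho)$.

Let $H$ be the set of true indices that are not $\epsilon/(4L)$-typical. Suppose $\rho$ exceeds a large constant $C$. Then (7) and (5) give $\|G_{R\cap H}^tr\|\ge\|r\|/2$, so some $j\in R\cap H$ has $|b_j|\ge\rho/3$. Its scores are at least $\rho/12$. Those of an accurate typical index are $O(1)+o(\rho)$, so $j$ dominates every such index.

Thus any of these iterations that selects an accurate true index also selects a member of $H$. Together they select at most $L|H|+\alpha K\le\epsilon K/4+o(K)$ true indices. Since $\rho$ is nonincreasing, it is at most $C$ by the first late iteration. Enlarging $C$, at all late iterations we have
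$$M\ge cK,\qquad\rho\le C,\qquad\beta=w/M+o(1),\qquad|\beta|\le C. \tag{15}$$

**Step 2: the order of selection.** Put $v_j=x_j/t_j^2$ and $V=\chi^{-3}$, where $\chi$ comes from Lemma 2.1(b) with $\eta=\epsilon$. The *core* consists of the true indices with $\chi\le t_j\le1$ and $|v_j|\le V$. It omits at most $\epsilon K$ true indices. Call an index positive or negative according to the sign of $x_j$.

With $c$ from (15), set $B=4/c$ and $B'=V(2B+8)$. In the rest of the proof $\eta$ ranges over the finite set
$$\{\epsilon B'^{-e}:\ e=1,\dots,\lceil1/\epsilon\rceil\}. \tag{16}$$
Fix $\sigma>0$, with $1/\sigma$ an integer, such that $\sigma<\chi\eta/(4(V+C))$ for all these $\eta$.

Divide the $(t,v)$ plane into square *cells* of side $\sigma$, with the axes as grid lines. A column of cells is a *strip*. By the law of large numbers, each cell holds at most $\sigma^2K$ core indices and each strip at most $2\sigma K$. The counts in two cells that are mirror images under $v\mapsto-v$ differ by $o(K)$.

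At a late iteration an accurate core index has $b_i=t_i(v_i+\beta)+o(1)$. By (8), each of its scores in (9) has the form $f(t_i)|v_i+\beta|+o(1)$. Here $f(t)$ is $1$, $t/\sqrt{1+t^2/M_1}$ or $t$, where $M_1\ge1/2$ is the value of $M$ at $I=T^1$. Each $f$ is 1-Lipschitz and at least $\chi/2$ on $[\chi,1]$.

Hence, for accurate core indices $i,j$ in one strip, $|v_i+\beta|\ge|v_j+\beta|+\eta$ implies that $i$ dominates $j$. By Lemma 3.1(a), we obtain:

**(O)** If an accurate core index $j$ is selected at a late iteration, then at most $\alpha K+L$ core indices $i\in R$ in its strip have $|v_i+\beta|\ge|v_j+\beta|+\eta$.

**Step 3: a potential.** At the start of the first late iteration, match as many unselected core indices as possible in pairs from mirror cells. Let $Q_l$, $1\le l\le1/\sigma$, contain the matched indices of strip $l$. Let $Q_0$ contain all other unselected true indices. Then $|Q_0|\le3\epsilon K$, so $\sum_{Q_0}|x_j|\le3\sqrt\epsilon K$. The members of a pair satisfy $|x_i+x_j|\le3V\sigma$.

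From now on, process the selections one at a time, and keep track of
$$\Delta_l=\frac1K\sum_{j\in Q_l\text{ unselected}}x_j,\qquad D_\pm=\sum_{l=0}^{1/\sigma}(\pm\Delta_l-\eta\sigma)_+,\qquad D=\max(D_+,D_-).$$
Initially $|\Delta_l|\le3V\sigma^2\le\eta\sigma$ for $l\ge1$, so $D\le3\sqrt\epsilon$. Selecting $j$ changes $D$ by at most $|x_j|/K=o(1)$. Markov's inequality gives $\sum_T(1-\kappa_j)|x_j|=o(K)$. Therefore the value of $w$ at the start of the current iteration satisfies
$$|w/K-(D_+-D_-)|\le2\eta+o(1). \tag{17}$$

Call the selection of a core index *exceptional* if the index is inaccurate, or if its cell has at most $\alpha K+L$ core members in $R$. The number of cells is fixed, so there are $o(K)$ exceptional selections. They change $D$ by $o(1)$ in total.

**Step 4: the selections that raise the potential.** We claim that if a nonexceptional selection of $j\in Q_l$, $l\ge1$, increases $D$, then just after it
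$$\eta\sigma<|\Delta_l|\le B'\eta\sigma. \tag{18}$$

By symmetry let $j$ be negative. Then $D_-$ does not increase. So after the selection $D_+>D_-$ and $\Delta_l>\eta\sigma$. By (17) and (15), $\beta\ge-B\eta$.

Call a pair in $Q_l$ *open* if its negative member has been selected and its positive member has not. Then
$$\Delta_l\le3V\sigma^2+\frac VK\,\#\{\text{open pairs}\}. \tag{19}$$
Consider the negative members of $Q_l$ selected so far, including $j$, that were accurate when selected. Let $j'$ be the one with least $|v|$. Put $s=|v_{j'}|$, and let $\beta'$ be the offset at the iteration that selected it. In all but $\alpha K$ open pairs, the positive member has $v\ge s-\sigma$.

Next, all but $\alpha K+L$ of these positive members have $v<s+(2B+3)\eta$. There are two cases.

- If $\beta'\ge0$, every $v\ge s+\eta$ has $|v+\beta'|\ge|v_{j'}+\beta'|+\eta$. Apply (O) to $j'$.
- If $\beta'<0$, then (O) applied to $j'$ shows that at most $\alpha K+L$ core indices of the strip with $v\le-s-\eta$ were then in $R$. Since the selection of $j$ is not exceptional, $|v_j|\le s+2\eta$. As $\beta\ge-B\eta$, every $v\ge s+(2B+3)\eta$ has $v+\beta\ge|v_j|+|\beta|+\eta$. Apply (O) to $j$.

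So, apart from $o(K)$ pairs, the positive members of the open pairs lie in at most $(2B+6)\eta/\sigma$ cells. Each cell holds at most $\sigma^2K$ core indices. Now (19) gives $\Delta_l\le\eta\sigma+V(2B+6)\eta\sigma+o(1)$, which proves (18).

**Step 5: the choice of $\eta$.** The quantities $\Delta_l$ do not depend on $\eta$, and the intervals in (18) are disjoint for the values in (16). Since $\|x\|_1\le K$, for one of these values the selections satisfying (18) have $\sum|x_j|\le\epsilon K$.

For that value, add up the initial value of $D$, the selections from $Q_0$, the selections satisfying (18), and the exceptional ones. At all times,
$$D\le3\sqrt\epsilon+3\sqrt\epsilon+\epsilon+o(1).$$
By (17), $|w|\le10\sqrt\epsilon K$. ∎
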